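\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Hq}{\mathcal H_q^\beta}
\newcommand{\Loss}{\mathcal L}
\newcommand{\fhat}{\widehat f}
\newcommand{\ghat}{\widehat g}
\newcommand{\Yhat}{\widehat Y}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Minimax optimal multi-stage learning through\\ noise-injected doubly robust deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
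Zhang and Bradic (2024) analysed unpenalized, fully connected ReLU networks fitted to doubly robust outcomes when the number $p$ of covariates grows with the sample size $n$. For a target close to a $\beta$-smooth function of $q$ covariates, their statistical error is $n^{-\beta/(\beta+q)}+(p/n)^{2\beta/(2\beta+q)}$ up to logarithms, provided $p=o(n/\log^5n)$. We reduce it to $n^{-2\beta/(2\beta+q)}+(\log p)/n$, for every $p$ and every design, by adding rare large noise to the inputs during training and passing each fit as an input to the next. This rate is minimax optimal up to a constant. It is attained without knowing $\beta$ or $q$, and with no penalty, sparsity constraint or bound on the weights. For the original estimator we show that the best rate over all depths and widths is $n^{-2\beta/(2\beta+q)}+(p/n)^{4\beta/(4\beta+q)}$, up to a factor of order at most $\sqrt{\log n}$. As an application, we obtain root-$n$ inference on dynamic treatment effects with $\exp\{o(\sqrt n)\}$ covariates.
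\end{abstract}

\section{Introduction}

Observational studies record many covariates in the hope of capturing every confounder. A given regression function may depend on only a few of them, but it is rarely known which ones, or in what form. Deep neural networks (DNNs) are attractive here because they require neither piece of information.

Causal questions add a second difficulty, since the response to be regressed is often unobserved. It is replaced by a doubly robust score computed from earlier fits, so learning proceeds in stages. This is how one estimates the conditional average treatment effect (CATE; \citealp{Ken,FS}) and the dynamic treatment effect (DTE; \citealp{Lue,BJZ}).

\citet{ZB}, extending \citet{FLM}, gave a theory for such nested regressions with multilayer perceptrons (MLPs). Their networks are fully connected and unpenalized, and the weights are unrestricted. Suppose that the target is within $r_n$ of a $\beta$-smooth function of $q$ of the $p$ covariates, and let $e_n$ be the second-order error inherited from the earlier stage. For $p=o(n/\log^5n)$, their main result (Theorem 3.3 there) bounds the squared $L_2$ error in probability by
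\begin{equation}\label{eq:ZB}
n^{-\frac{\beta}{\beta+q}}\log^{\frac{8\beta}{\beta+q}}n+(p/n)^{\frac{2\beta}{2\beta+q}}\log^{\frac{10\beta}{2\beta+q}}n+r_n^2+e_n^2 .
\end{equation}

Better rates are known for single-stage regression in other settings. For fixed $p$, \citet{SH} and \citet{KL} reach $n^{-2\beta/(2\beta+q)}$ up to logarithms. With bounded weights, the logarithms were removed by \citet{OB} for univariate Lipschitz functions and by \citet{Nag} for all H\"older balls in fixed dimension. For growing $p$, the minimax rate is $n^{-2\beta/(2\beta+q)}+(\log p)/n$ \citep{YT}. The closest network result is due to \citet{FG}, whose model also allows latent factors and compositions. They come within a logarithmic factor of this rate, using bounded weights and a variable selection layer with a nonconvex penalty. They also show that training a projection of the inputs jointly with the network, without a penalty, can be suboptimal.

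In this paper we attain the exact minimax rate while keeping the networks dense, unpenalized and free of weight bounds. Under the assumptions of \citet{ZB}, and for every $p$, Theorem \ref{thm:rate} replaces \eqref{eq:ZB} by
\begin{equation}\label{eq:new}
n^{-\frac{2\beta}{2\beta+q}}+\frac{\log p}{n}+r_n^2+e_n^2 ,
\end{equation}
and shows that none of the four terms can be reduced. The estimator differs from theirs in two ways. During training, each covariate is occasionally hit by very large Gaussian noise. The fit is also repeated on batches of doubling size, with the previous prediction as one more input.

Some change of estimator is necessary. Theorem \ref{thm:plain} improves both exponents in \eqref{eq:ZB} for the original least squares estimator, and proves that no depth or width improves them further. For example, take $\beta=q=1$ and $p=\sqrt n$, and ignore logarithms. The statistical error in \eqref{eq:ZB} is then $n^{-1/3}$, the best possible for the original estimator is $n^{-2/5}$, and that in \eqref{eq:new} is $n^{-2/3}$.

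Corrupting the inputs is an old device. It is usually understood as a ridge or Jacobian penalty \citep{Bis,WWL,WMS}. Our key step, Lemma \ref{lem:sparse}, identifies a different effect. Under rare large noise, \emph{every} network of width $H$ behaves like a random network that reads at most $2H^2$ covariates on average, whatever its weights and depth and whatever $p$. The proof adapts a leverage score argument of \citet{Coh}. Reusing predictions as inputs goes back to \citet{Wol}, and doubling batches are familiar from stochastic optimization \citep{HK}. Here they remove the bias caused by the noise.

\subsection{Organization}
Section \ref{sec:msl} recalls two multi-stage problems. Section \ref{sec:DNN} defines the estimator and states the main results. Sections \ref{sec:CATE} and \ref{sec:DTE} apply them to the CATE and the DTE, and Section \ref{sec:dis} discusses limitations. All proofs are in the Supplement.

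\subsection{Notation}
We write $[p]=\{1,\dots,p\}$, $y_+=y\vee0$ and $\log_+y=(\log y)_+$. For $x\in\R^p$ and $J\subseteq[p]$, $x_J$ is the subvector indexed by $J$, and $x^J\in\R^p$ is $x$ with the other coordinates set to zero. For $\beta>0$ put $l=\lceil\beta\rceil-1$. The ball $\Hq$ consists of the functions on $[-1,1]^q$ whose derivatives of orders $0,\dots,l$ are bounded by one, and whose derivatives of order $l$ are $(\beta-l)$-H\"older with constant one in the $\ell_1$ norm. For integer $\beta$ this is the ball of \citet{ZB}. The positive constants $c,C$ may change between lines. They depend at most on $(\beta,q)$ unless stated otherwise.

\section{Multi-stage learning}\label{sec:msl}

\begin{example}[Two stages: the CATE]\label{ex:CATE}
We observe $Z=(S,T,Y)$, with covariates $S\in[-1,1]^d$ and a binary treatment $T$. Put $\pi^0(S)=P(T=1\mid S)$ and $\mu_t^0(S)=E(Y\mid S,T=t)$. Under consistency, ignorability and overlap, the CATE is $\theta_{\rm CATE}=\mu_1^0-\mu_0^0=E(Y^\#\mid S=\cdot)$, where
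\begin{equation}\label{eq:AIPW}
Y^\#=\mu_1^0-\mu_0^0+\frac{T(Y-\mu_1^0)}{\pi^0}-\frac{(1-T)(Y-\mu_0^0)}{1-\pi^0}.
\end{equation}
One first estimates $(\pi^0,\mu_0^0,\mu_1^0)$, and then regresses the estimated score on $S$.
\end{example}

\begin{example}[Three stages: the DTE]\label{ex:DTE}
We observe $Z=(S_1,T_1,S_2,T_2,Y)$, with $\bar S_2=(S_1,S_2)\in[-1,1]^d$ and binary treatments. Define
\begin{align*}
\pi^0&=P(T_1=1\mid S_1),&\rho^0&=P(T_2=1\mid\bar S_2,T_1=1),\\
\nu^0&=E(Y\mid\bar S_2,T_1=T_2=1),&\mu^0&=E(\nu^0\mid S_1,T_1=1).
\end{align*}
Under consistency, sequential ignorability and overlap, the mean outcome under the treatment path $(1,1)$ is $\theta=E\mu^0$. A DTE is a difference of two such means. For $\eta=(\pi,\rho,\nu,\mu)$ let
\begin{equation}\label{eq:score}
Y_{\rho,\nu}=\nu+T_2(Y-\nu)/\rho,\qquad \psi(Z;\eta)=\mu+T_1(Y_{\rho,\nu}-\mu)/\pi .
\end{equation}
One estimates $(\pi^0,\rho^0,\nu^0)$, then estimates $\mu^0$ by regressing $Y_{\widehat\rho,\widehat\nu}$ on $S_1$ among units with $T_1=1$, and finally averages $\psi$.
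\end{example}

\section{Noise-injected doubly robust nested DNNs}\label{sec:DNN}

We use the framework of \citet{ZB}. Let $Z_1,\dots,Z_n$ be independent copies of $Z$. Each $Z$ determines covariates $X\in[-1,1]^p$ with $p\ge2$, a subgroup indicator $R\in\{0,1\}$, and a possibly unobserved response $Y^\#$. The target is $f^0(x)=E(Y^\#\mid X=x,R=1)$, and error is measured by $\|f\|_R^2=E\{Rf(X)^2\}$. In place of $Y^\#$ we observe $\Yhat$, a function of $Z$ built from an independent sample $\mathbb S^2$. All expectations in this section are conditional on $\mathbb S^2$.

\begin{assumption}[First-stage error]\label{as:1}
For a known $M\ge1$ we have $|RY^\#|\le M$, and we take a version of $f^0$ with $|f^0|\le M$. Moreover, $\Yhat-Y^\#=\Delta_1+\Delta_2$, where $E(\Delta_1\mid X,R=1)=0$ and
\[
\bar M:=M+\|R\Delta_1\|_\infty<\infty,\qquad \bar e^{\,2}:=E(R\Delta_2^2)<\infty .
\]
\end{assumption}

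\begin{assumption}[Approximate sparsity]\label{as:2}
There are $Q\subseteq[p]$ with $|Q|=q\ge1$ and $f_Q^0\in\Hq$ such that $\|f^0-f_Q^0(X_Q)\|_R\le r_n$.
\end{assumption}

\citet{ZB} assume $\bar M=O_p(1)$ and $\bar e=O_p(e_n)$, and measure $r_n$ in the stronger supremum norm. Under their assumptions, Markov's inequality turns each upper bound below into an $O_p$ statement.

\subsection{Construction of the estimator}

Let $\F_k(L,H)$ be the class of fully connected ReLU networks with $k$ inputs, $L$ hidden layers of $H$ units, an affine output and arbitrary real weights and biases. Let
\[
\G(L,H)=\{g\in\F_{p+1}(L,H):|g|\le2M\text{ on }\R^p\times[-2M,2M]\}.
\]
To \emph{minimize} over a class of networks will mean to choose, measurably, any member whose objective is within $1/n$ of the infimum.

\begin{algo}[The noise-injected nested MLP]\label{alg}
The inputs are $(X_i,R_i,\Yhat_i)_{i\le n}$ and a pair $(L,H)$.
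\begin{enumerate}
\item Let $B\subseteq[p]$ contain each index independently with probability $1/H$. Given $B$, let $\xi_j$ be independent $N(0,n^2p^2)$ for $j\in B$, and let $\xi_j=0$ otherwise. Write $E_\xi$ for the expectation over this noise alone.
\item Put $K=\lfloor\log_2(n+1)\rfloor$, $I_s=\{2^{s-1},\dots,2^s-1\}$ and $\fhat_0=0$.
\item For $s=1,\dots,K$, let $\ghat_s$ minimize
\begin{equation}\label{eq:obj}
\frac1{|I_s|}\sum_{i\in I_s}R_i\,E_\xi\bigl\{\Yhat_i-g\bigl(X_i+\xi,\fhat_{s-1}(X_i)\bigr)\bigr\}^2
\end{equation}
over $g\in\G(L,H)$, and set $\fhat_s(x)=E_\xi\,\ghat_s(x+\xi,\fhat_{s-1}(x))$.
\item Return $\fhat_{L,H}=\fhat_K$.
\end{enumerate}
\end{algo}

For $n\ge25$ we also define an adaptive version $\fhat_{\rm ad}$. Run Algorithm \ref{alg} on the first $\lfloor n/2\rfloor$ observations, for all $4\le L\le n$ and $25\le H\le n$. Keep the fit $f$ with the smallest value of $\sum_iR_i\{\Yhat_i-f(X_i)\}^2$ on the remaining observations.

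\subsection{Theoretical properties}

We start with an oracle inequality, which assumes no smoothness. It compares the estimator with the best network on the best small set of covariates:
\[
\epsilon_{L,H}=\inf\bigl\{\|\phi(X_Q)-f^0\|_R:\ Q\subseteq[p],\ 1\le|Q|\le H/25,\ \phi\in\F_{|Q|}(L-3,H-2)\bigr\}.
\]

\begin{theorem}\label{thm:oracle}
Let Assumption \ref{as:1} hold, and let $n\ge2$, $L\ge4$ and $H\ge25$. With an absolute constant $C$,
\[
E\|\fhat_{L,H}-f^0\|_R^2\le C\left\{\epsilon_{L,H}^2+\bar e^{\,2}+\bar M^2\,\frac{H^2(L+H)(HL+\log n)+H^2\log p}{n}\right\}.
\]
\end{theorem}

For lower bounds we use the class $\mathcal P(r,e)$ of laws that satisfy Assumptions \ref{as:1} and \ref{as:2} with $R\equiv1$, $|Y^\#|\le1$, $\Delta_1=0$, $\bar e\le e$ and $r_n=r$. Thus $\mathcal P(0,0)$ is single-stage regression with an exactly sparse target. The next theorem is our main result.

\begin{theorem}\label{thm:rate}
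Let $\beta>0$, $p\ge q\vee2$ and $n\ge25$.

(a) Let Assumptions \ref{as:1} and \ref{as:2} hold. Let $\fhat$ be either $\fhat_{\rm ad}$, or $\fhat_{L,H}$ with $H=25q+33$ and $L=3+\lceil n^{q/(4\beta+2q)}\rceil$. Then
\[
E\|\fhat-f^0\|_R^2\le C\left\{\bar M^2\Bigl(n^{-\frac{2\beta}{2\beta+q}}+\frac{\log p}{n}\Bigr)+r_n^2+\bar e^{\,2}\right\}.
\]

(b) For $r,e\in[0,1]$ and every estimator $\fhat$ based on $(X_i,R_i,\Yhat_i)_{i\le n}$,
\[
\sup_{\mathcal P(r,e)}E\|\fhat-f^0\|_R^2\ge c\left\{n^{-\frac{2\beta}{2\beta+q}}+\Bigl(1\wedge\frac{\log p}n\Bigr)+r^2+e^2\right\}.
\]
\end{theorem}

\begin{remark}[Convergence rate]
The statistical error in (a) vanishes whenever $\log p=o(n)$. If $\log p\le n^{q/(2\beta+q)}$, it has the same order as if $Q$ were known. Nothing is assumed about the law of $X$ on the cube. Part (b) is classical in substance \citep{YT}, and we include it to cover bounded responses and the last two terms. It also shows that a rate free of $p$, such as the one stated for optimal sparse architectures in Theorem 3.2 of \citet{ZB}, needs a restriction on $\log p$.
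\end{remark}

\begin{remark}[Why the method works]
The first layer computes only $H$ linear forms. Noise in the corrupted coordinates masks the contribution of almost all the other coordinates to these forms, and this is why $\log p$ replaces $p$. The price is that a relevant covariate is corrupted with probability about $q/H$, which does not tend to zero. However, the network can detect this event, because the covariate leaves $[-1,1]$, and can then output the previous prediction. The price thus becomes a fixed fraction of the previous \emph{error}, and it decays geometrically over the batches.
\end{remark}

\begin{remark}[Prediction]
In the definition of $\fhat_s$, the expectation $E_\xi$ may be replaced by an average over any number of fresh draws, even one. The proof uses this definition only through the bound $|\fhat_s|\le2M$ and Jensen's inequality, so the same bounds hold on average over the draws.
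\end{remark}

We next return to the estimator of \citet{ZB}. Let $\fhat_{\rm MLP}$ minimize $n^{-1}\sum_iR_i\{\Yhat_i-f(X_i)\}^2$ over the networks $f\in\F_p(L,H)$ with $|f|\le2M$ on $[-1,1]^p$.

\begin{theorem}\label{thm:plain}
Let $\beta>0$, $p\ge q\vee2$ and $n\ge25$.

(a) Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $p\le n$. Take $H=25q+31$ and $L=1+\lceil\ell\rceil$, where $\ell=n^{q/(4\beta+2q)}\wedge(n/p)^{q/(4\beta+q)}$. Then
\[
E\|\fhat_{\rm MLP}-f^0\|_R^2\le C\left\{\bar M^2\Bigl(n^{-\frac{2\beta}{2\beta+q}}+(p/n)^{\frac{4\beta}{4\beta+q}}\Bigr)+r_n^2+\bar e^{\,2}\right\}.
\]

(b) Put $\bar p=p\wedge n$. For all $L,H\ge1$ and every choice of the minimizer,
\[
\sup_{\mathcal P(0,0)}E\|\fhat_{\rm MLP}-f^0\|_R^2\ge c\left\{n^{-\frac{2\beta}{2\beta+q}}+\Bigl(\frac{\bar p}{n\sqrt\kappa}\Bigr)^{\frac{4\beta}{4\beta+q}}\right\},
\]
where $\kappa=\min\{H,\ 1+(\log L)/\log^2(2H),\ 1+\log(n/\bar p)\}$.
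\end{theorem}

\begin{remark}[The limit of plain least squares]
The exponents in (a), with extra logarithms, can also be obtained by inserting the very deep networks of \citet{KL} into Theorem 3.1 of \citet{ZB}. The new points are the absence of logarithms for unbounded weights, and part (b). The factor $\kappa$ is bounded when $H$ is bounded, and also when $\log L=O(\log^2H)$, which includes the architectures of \citet{ZB}. Within these families, (a) is optimal up to a constant. Over all architectures, the gap is at most of order $\{1+\log(n/p)\}^{1/2}$. For $p\ge n$, no architecture makes $\fhat_{\rm MLP}$ uniformly consistent.
\end{remark}

\section{Heterogeneous treatment effect estimation}\label{sec:CATE}

Consider $N$ independent observations from Example \ref{ex:CATE}. The law and the dimension $d\ge2$ may depend on $N$. On one half of the sample, compute any estimates $\widehat\pi,\widehat\mu_0,\widehat\mu_1$, and insert them in \eqref{eq:AIPW} to define $\Yhat$. Let $\widehat\theta_{\rm CATE}$ be $\fhat_{\rm ad}$ computed on the other half, with $X=S$, $R\equiv1$ and $M=4M_0^2$, where $M_0$ is given below.

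\begin{theorem}\label{thm:CATE}
Suppose that $|Y|,|\widehat\mu_t|\le M_0$ and $\pi^0,\widehat\pi\in[1/M_0,1-1/M_0]$ for a constant $M_0\ge2$. Suppose that $\theta_{\rm CATE}$ satisfies Assumption \ref{as:2} with fixed $(\beta,q)$ and error $r_N$, and that
\[
\max_{t=0,1}E_S\{(\widehat\mu_t-\mu_t^0)^2(\widehat\pi-\pi^0)^2\}=O_p(\delta_N^4).
\]
Then
\[
E_S(\widehat\theta_{\rm CATE}-\theta_{\rm CATE})^2=O_p\Bigl(N^{-\frac{2\beta}{2\beta+q}}+\frac{\log d}N+r_N^2+\delta_N^4\Bigr).
\]
\end{theorem}

\begin{example}[Randomized experiments]
If $\pi^0$ is known, we may take $\delta_N=0$. An exactly sparse CATE is then estimated at the rate $N^{-2\beta/(2\beta+q)}+(\log d)/N$, even if both outcome regressions are discontinuous and depend on all $d$ covariates.
\end{example}

\section{Dynamic treatment effect estimation}\label{sec:DTE}

Consider $N$ independent observations from Example \ref{ex:DTE}, where $S_1$ has at least two coordinates and the law may depend on $N$. Assume $|Y|\le M_0$ and $\pi^0,\rho^0\ge1/M_0$ for a known constant $M_0$, and put $M=4M_0^2$.

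We follow the sequential cross-fitting scheme of \citet{ZB}; see also \citet{Che}. Split the data into two equal folds. For each fold, divide the other fold into two equal parts and proceed as follows.
\begin{enumerate}
\item On the first part, estimate $\pi^0$, $\rho^0$ and $\nu^0$ by $\fhat_{\rm ad}$, with $R=1$, $T_1$ and $T_1T_2$ respectively. Truncate $\widehat\pi,\widehat\rho$ to $[1/M_0,1]$ and $\widehat\nu$ to $[-M_0,M_0]$.
\item On the second part, estimate $\mu^0$ by $\fhat_{\rm ad}$, with $X=S_1$, $R=T_1$ and $\Yhat=Y_{\widehat\rho,\widehat\nu}$.
\item Evaluate $\psi(Z_i;\widehat\eta)$ on the held-out fold.
\end{enumerate}
Let $\widehat\theta$ and $\widehat\sigma^2$ be the empirical mean and variance of the $N$ scores.

\begin{theorem}\label{thm:DTE}
For each $a\in\{\pi,\rho,\nu,\mu\}$, let $a^0$ satisfy Assumption \ref{as:2} with fixed $(\beta_a,q_a)$ and error $r_{a,N}$. Put
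\[
w_a=N^{-\frac{2\beta_a}{2\beta_a+q_a}}+\frac{\log d}N+r_{a,N}^2,\qquad \Omega_N=w_\nu w_\rho+w_\pi\{w_\mu+(w_\nu\wedge w_\rho)\}.
\]
Then $\widehat\theta-\theta=O_p(N^{-1/2}+\Omega_N^{1/2})$. Suppose also that every $w_a\to0$, that $N\Omega_N\to0$, and that $\sigma^2=\operatorname{Var}\psi(Z;\eta^0)$ is bounded away from zero. Then $\sqrt N(\widehat\theta-\theta)/\widehat\sigma$ converges in distribution to the standard normal law.
\end{theorem}

\begin{example}[Common smoothness]
Let the four functions be exactly sparse with the same $(\beta,q)$. The rate conditions of Theorem \ref{thm:DTE} hold if $\beta>q/2$ and $\log d=o(\sqrt N)$. With \eqref{eq:ZB} in place of \eqref{eq:new}, the same conditions require $\beta>q$ and $d=o(N^{1/2-q/(4\beta)})$.
\end{example}

\section{Discussion}\label{sec:dis}

Plain least squares over MLPs pays a polynomial price for irrelevant covariates, whatever the depth and width. With input noise and reuse of the previous fit, networks of the same kind pay only the unavoidable $(\log p)/n$.

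Like the results of \citet{ZB} and \citet{FG}, ours concern near-global minimizers. Fresh noise gives unbiased estimates of the objective \eqref{eq:obj}, but we do not claim that a gradient method finds its minimum. The rates use very deep, narrow networks and treat $q$ as fixed. Theorem \ref{thm:plain}(b) is a worst-case statement, proved with discrete designs. Its factor $\kappa$ reflects the gap between the upper and lower bounds on the Vapnik--Chervonenkis (VC) dimension in \citet{BHLM}.

\clearpage
\appendix
\begin{center}\bf SUPPLEMENT\end{center}

\section{Proof of the results in Section \ref{sec:DNN}}

We use four published results.
\begin{itemize}
\item[(F1)] For $f\in\Hq$ and $L\ge1$, some $\phi\in\F_q(L,25q+31)$ satisfies $|\phi-f|\le CL^{-2\beta/q}$ on $[-1,1]^q$ \citep[Theorem 1, after rescaling the cube]{Sie}.
\item[(F2)] If $P_1,\dots,P_s$ are polynomials of degree at most $D$ in $W\le s$ real variables, then $(1\{P_i>0\})_{i\le s}$ takes at most $2(2\mathrm esD/W)^W$ values. This is Warren's bound \citep[Theorem 8.3]{AB}.
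\item[(F3)] For a ReLU architecture with $W$ parameters, $U\ge3$ units and $L$ hidden layers, the functions $1\{f>0\}$ have VC dimension at most $CW\min\{U,L\log U\}$, with $C$ absolute \citep{BHLM}.
\item[(F4)] If laws indexed by $\omega\in\{\pm1\}^m$ have Kullback--Leibler divergence at most $\alpha$ between Hamming neighbours, every estimator of $\omega$ has worst-case expected Hamming error at least $m\exp(-\alpha)/4$. If $f_0,\dots,f_p$, $p\ge2$, are $a$-separated in a metric and their laws satisfy $\mathrm{KL}(P_j,P_0)\le(\log p)/16$, every estimator errs by at least $a/2$ with probability at least $1/4$ under some $P_j$ \citep[Theorems 2.12 and 2.5]{Tsy}.
\end{itemize}

The number of parameters of $\F_k(L,H)$ is
\[
W_k=H(k+1)+(L-1)H(H+1)+H+1\le Hk+3H^2L .
\]
A \emph{$\delta$-net} of a class on given points is a subclass that approximates each member within $\delta$ at all these points. For a set $I$ of $m$ sample indices, $P_m$ denotes the average over $I$, and $P$ the expectation over $Z$. We put
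\[
\Loss_I(f)=P_m\bigl[R\{\Yhat-f(X)\}^2-R\{\Yhat-f^0(X)\}^2\bigr].
\]
The suprema below are measurable, because by continuity they can be restricted to countable dense sets of parameters.

\subsection{Auxiliary lemmas}

\begin{lemma}[Noise makes every network sparse]\label{lem:sparse}
Let $H\ge2$ and $g\in\F_{p+1}(L,H)$, and let $(B,\xi)$ be as in Algorithm \ref{alg}. There is a map $B\mapsto J(B)\subseteq[p]$, depending only on $g$, such that:

(a) $E_\xi|J(B)|\le2H^2$;

(b) for all $x\in[-1,1]^p$ and $v\in\R$, the laws of $g(x+\xi,v)$ and $g(x^{J(B)}+\xi,v)$ are within $1/n$ in total variation.
\end{lemma}

\begin{lemma}[Falling back on the previous fit]\label{lem:gate}
Let $L\ge4$, $1\le|Q|\le H/25$ and $\phi\in\F_{|Q|}(L-3,H-2)$. Let $\bar\phi$ be $\phi$ truncated to $[-M,M]$. There is $g^*\in\G(L,H)$ such that, for $|v|\le2M$,
\[
g^*(x,v)=\bar\phi(x_Q)\ \text{ if }\|x_Q\|_\infty\le1,\qquad g^*(x,v)=v\ \text{ if }\|x_Q\|_\infty\ge2 .
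\]
\end{lemma}

\begin{lemma}[Covering]\label{lem:cover}
Fix $m$ points in $\R^k$ and $0<\delta\le M$. Every subclass of $\F_k(L,H)$ bounded by $2M$ at these points has a $\delta$-net on them whose log-cardinality is at most
\[
CW_k\bigl[HL+\log_+\{mM/(\delta W_k)\}\bigr],
\]
with $C$ absolute.
\end{lemma}

\begin{lemma}[Empirical and population error]\label{lem:basic}
Let Assumption \ref{as:1} hold, and let $|I|=m$.

(a) For a fixed $f$ with $|f|\le2M$, we have $E\Loss_I(f)\le2\|f-f^0\|_R^2+\bar e^{\,2}$.

(b) Let $(\mathcal C_\iota)$ be a finite family of nonrandom classes of functions bounded by $2M$ on $[-1,1]^p$, and let $\delta\ge0$. Suppose that $\mathcal C_\iota$ has a $\delta$-net of size at most $\mathcal N_\iota$ on any $m$ points, and that $\sum_\iota\mathcal N_\iota\exp(-\gamma_\iota)\le1$. There is a random variable $\Gamma$ with $E\Gamma\le8\bar e^{\,2}+56\bar M\delta$ such that, simultaneously for all $\iota$ and $f\in\mathcal C_\iota$,
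\[
\|f-f^0\|_R^2\le4\Loss_I(f)+1152\,\bar M^2\gamma_\iota/m+\Gamma .
\]
\end{lemma}

\begin{lemma}[Smooth interpolation of signs]\label{lem:grid}
There is $c_0=c_0(\beta,q)\in(0,1/2]$ with the following property. For $k\ge1$, let $z_1,\dots,z_m$, $m=k^q$, be the centres of the partition of $[-1,1]^q$ into congruent cubes. For each $\omega\in\{\pm1\}^m$, some $f\in\Hq$ has $f(z_j)=c_0k^{-\beta}\omega_j$ for all $j$.
\end{lemma}

\begin{lemma}[Capacity of the first layer]\label{lem:shatter}
Let $H,p\ge2$, $H_0=1\vee\lfloor H/3\rfloor$ and $t_0=1+\lfloor(L-1)\log_6H\rfloor$. There are $H_0(p-1)t_0$ distinct points $z\in[0,1]^p$ with the following property. For any signs $\omega_z$, some $f\in\F_p(L,H)$ satisfies $|f|\le1$ on $[-1,1]^p$ and $\omega_zf(z)\ge1/3$ at all these points.
\end{lemma}

\subsection{Proof of the auxiliary lemmas}

\begin{proof}[Proof of Lemma \ref{lem:sparse}]
The network depends on $x$ only through $Ax$, where $A=(a_1,\dots,a_p)\in\R^{H\times p}$ holds the first-layer weights. Let $A_B$ consist of the columns indexed by $B$, and define
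\[
J(B)=\bigl\{j\in[p]:\ a_j\notin\{A_Bu:u\in\R^B,\ \|u\|_2\le1\}\bigr\}.
\]
For $B=\emptyset$ the inner set is $\{0\}$. Note that $J(B)\cap B=\emptyset$.

(a) The count follows the exchange argument of \citet{Coh}. Fix $B$, and let $\Pi$ be the orthogonal projection of $\R^B$ onto the row space of $A_B$. From $A_B\Pi=A_B$ and $\Pi^2=\Pi$ we get, for $j\in B$,
\[
(1-\Pi_{jj})a_j=\sum_{k\in B\setminus\{j\}}\Pi_{kj}a_k,\qquad\sum_{k\in B\setminus\{j\}}\Pi_{kj}^2=\Pi_{jj}(1-\Pi_{jj}).
\]
If $\Pi_{jj}\le1/2$, then $a_j=A_{B\setminus\{j\}}u$ with $\|u\|_2^2=\Pi_{jj}/(1-\Pi_{jj})\le1$, so $j\notin J(B\setminus\{j\})$. Since $\operatorname{tr}\Pi\le H$, at most $2H$ indices $j\in B$ satisfy $j\in J(B\setminus\{j\})$.

Now let $B$ be random. The set $B\setminus\{j\}$ is independent of the event $\{j\in B\}$, which has probability $1/H$. Therefore
\[
P\{j\in J(B)\}=P\{j\notin B,\ j\in J(B\setminus\{j\})\}=(H-1)P\{j\in B,\ j\in J(B\setminus\{j\})\}.
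\]
Summing over $j$ gives $E_\xi|J(B)|\le2H(H-1)$.

(b) Condition on $B$ and write $J=J(B)$. Since $|x_j|\le1$, the definition of $J$ gives $\sum_{j\notin J}x_ja_j=A_Bu$ for some $u$ with $\|u\|_2\le p$. Hence
\[
A(x+\xi)=Ax^J+A_B(\xi_B+u),\qquad A(x^J+\xi)=Ax^J+A_B\xi_B .
\]
By Pinsker's inequality, the Gaussian laws of $\xi_B+u$ and $\xi_B$ are within $\|u\|_2/(2np)\le1/n$ in total variation. Applying the same map to both, and then averaging over $B$, preserves this bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gate}]
The first layer computes $(v+2M)_+$ and, for $j\in Q$, the values $(x_j+1)_+$, $(x_j-1)_+$ and $(-x_j-1)_+$. This takes $3|Q|+1\le H$ units. Put
\[
D=3M\sum_{j\in Q}\{(x_j-1)_++(-x_j-1)_+\}.
\]
The next $L-3$ layers evaluate $\phi$ at $((x_j+1)_+-1)_{j\in Q}$, while two further units carry the nonnegative numbers $D$ and $v+2M$. Layer $L-1$ carries them again, and forms the truncated value $y=(\phi+M)_+-(\phi-M)_+-M$. With four units in layer $L$, the output is
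\[
g^*=(y+M)_+-M-D_++(v-y+D)_+-(v-y-D)_+ .
\]
This is the point of $[y-D,y+D]$ nearest to $v$. It lies between $y$ and $v$, so $|g^*|\le2M$. If $\|x_Q\|_\infty\le1$, then $D=0$ and $g^*=y=\bar\phi(x_Q)$. If $\|x_Q\|_\infty\ge2$, then $D\ge3M\ge|v-y|$ and $g^*=v$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
As in \citet{GJ}, we list all activation patterns. Fix an input point and one of the $2^{HL}$ ways of replacing each ReLU by the identity or by zero. The $HL$ pre-activations and the output become polynomials of degree at most $L+1$ in the parameters. Collect these pre-activations, together with the output minus $t$ for each $t\in\delta\mathbb Z\cap[-2M,2M]$. Over all points and patterns, the number of polynomials is
\[
s\le m2^{HL}(HL+5M/\delta)\le6m4^{HL}M/\delta .
\]
Knowing which of them are positive determines, layer by layer, the true pattern at each point. It therefore determines which thresholds the output exceeds. So two members of the subclass with the same positive polynomials differ by at most $\delta$ at every point. Keep one member from each group. By (F2), after repeating polynomials if $s<W_k$, there are at most $2\{2\mathrm e(L+1)(1\vee s/W_k)\}^{W_k}$ groups. Taking logarithms proves the lemma.
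\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
Put $h=R\{f(X)-f^0(X)\}$ and $\varepsilon=R\{Y^\#-f^0(X)+\Delta_1\}$. Then $|h|\le3\bar M$, $|\varepsilon|\le2\bar M$, $P(\varepsilon h)=0$, and
\[
\Loss_I(f)=P_m(h^2-2\varepsilon h-2\Delta_2h).
\]
Part (a) follows from $|2\Delta_2h|\le h^2+R\Delta_2^2$.

For (b) we use offset symmetrization \citep{LRS}. Let $\Psi_h=\frac38h^2-2\varepsilon h$. Since $|2\Delta_2h|\le h^2/2+2R\Delta_2^2$,
\begin{align*}
\tfrac14Ph^2-\Loss_I(f)-2P_m(R\Delta_2^2)&\le\tfrac14Ph^2-P_m(\tfrac12h^2-2\varepsilon h)\\
&=(P-P_m)\Psi_h-\tfrac18(P+P_m)h^2 .
\end{align*}
With $\lambda=1/(144\bar M^2)$, define
\[
\Gamma_0=\sup_{\iota,\ f\in\mathcal C_\iota}\Bigl\{(P-P_m)\Psi_h-\tfrac18(P+P_m)h^2-\frac{2\gamma_\iota}{\lambda m}\Bigr\}.
\]
The claimed inequality holds with $\Gamma=4\Gamma_0+8P_m(R\Delta_2^2)$. It remains to show $E\Gamma_0\le14\bar M\delta$.

By Jensen's inequality, replacing $P$ by the average over an independent copy of the sample can only increase $E\Gamma_0$. Swapping an observation with its copy changes the sign of its term in the first part, and leaves the quadratic part unchanged. Hence, with independent uniform signs $\varsigma_i$,
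\[
E\Gamma_0\le\frac2mE\sup_{\iota,f}\Bigl\{\Xi_h-\frac{\gamma_\iota}\lambda\Bigr\},\qquad\Xi_h=\sum_{i\in I}\Bigl\{\varsigma_i\Psi_h(Z_i)-\frac{h(Z_i)^2}8\Bigr\}.
\]
Condition on the sample. Each summand is $7\bar M$-Lipschitz in $h(Z_i)$, so passing to the nets costs at most $14\bar M\delta$. As $|\Psi_h|\le6\bar M|h|$,
\[
E_\varsigma\exp(\lambda\Xi_h)\le\exp\Bigl\{(18\lambda^2\bar M^2-\lambda/8)\sum_{i\in I}h(Z_i)^2\Bigr\}=1 .
\]
The expected maximum over the nets is thus at most $\lambda^{-1}\log\sum_\iota\mathcal N_\iota\exp(-\gamma_\iota)\le0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:grid}]
Let $\chi$ be a smooth function with compact support in $(-1,1)^q$ and $\chi(0)=1$. Take $f(x)=c_0k^{-\beta}\sum_j\omega_j\chi(k(x-z_j))$. The summands have disjoint supports, so derivatives of order $i\le l+1$ are bounded by $Cc_0k^{i-\beta}$. Over a distance $t$, a derivative of order $l$ therefore changes by at most $Cc_0k^{l-\beta}(1\wedge kt)\le Cc_0t^{\beta-l}$. It suffices to choose $c_0$ small.
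\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shatter}]
We store many signs in each first-layer weight, as in \citet{BHLM}, and read them with the sawtooth of \citet{Tel}. Let $\mathbf e_1,\dots,\mathbf e_p$ be the standard basis. The points are
\[
z_{k,j,t}=(k/H_0)\mathbf e_1+6^{-t}\mathbf e_j,\qquad0\le k<H_0,\quad2\le j\le p,\quad0\le t<t_0 .
\]

Let $\tau(y)=2\dist(y,2\mathbb Z)-1$. For either sign $\omega$, every interval $[i,i+1]$ with $i\in\mathbb Z$ contains a closed interval of length $1/3$ on which $\omega\tau\ge1/3$. Hence so does every closed interval of length $2$. Fix $(k,j)$. Working downwards from $t=t_0-1$, choose closed intervals $A_t$ of length $1/3$ such that $A_{t_0-1}\subseteq[0,1]$, $A_{t-1}\subseteq6A_t$, and $\omega_{k,j,t}\tau\ge1/3$ on $A_t$. Any $y\in A_0$ satisfies $6^{-t}y\in A_t$ for all $t$, and $0\le y\le6^{t_0-1}\le H^{L-1}$. Thus $w_{kj}=y/H^{L-1}$ lies in $[0,1]$, and
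\begin{equation}\label{eq:digits}
\omega_{k,j,t}\,\tau(H^{L-1}6^{-t}w_{kj})\ge1/3,\qquad0\le t<t_0 .
\end{equation}

The hat function $\Lambda(y)=y_+-2(y-1)_++(y-2)_+$ takes values in $[0,1]$, equals $y$ on $[0,1]$ and vanishes outside $(0,2)$. For $H\ge3$, use the first hidden layer to compute
\[
u(x)=\sum_{k=0}^{H_0-1}\Lambda\Bigl(2p(H_0x_1-k)+\sum_{j=2}^pw_{kj}x_j\Bigr).
\]
On $[-1,1]^p$, the $k$th term can be nonzero only if $2p(H_0x_1-k)\in(1-p,1+p)$. This happens for at most one $k$. So $0\le u\le1$ on the cube, and $u(z_{k,j,t})=6^{-t}w_{kj}$. For $H=2$, the same two properties hold for $u=y_+-(y-1)_+$ with $y=\sum_{j\ge2}w_{0j}x_j$.

On $[0,1]$, the map $u\mapsto\dist(Hu,2\mathbb Z)$ is a linear combination of the $H$ units $(u-i/H)_+$, $0\le i<H$. Its $(L-1)$-fold iterate is $\dist(H^{L-1}u,2\mathbb Z)$. Hence $f=\tau(H^{L-1}u)$ belongs to $\F_p(L,H)$ as a function on the cube, and \eqref{eq:digits} completes the proof.
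\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
All constants in this proof are absolute. Put
\[
V=H^2(L+H)(HL+\log n)+H^2\log p,\qquad n_s=2^{s-1}.
\]
Fix $s$ and condition on the earlier batches. Then $v=\fhat_{s-1}$ is a fixed function with $|v|\le2M$, and the observations in $I_s$ are still independent copies of $Z$. Write $\Loss=\Loss_{I_s}$ and $\ghat=\ghat_s$. For $g\in\G(L,H)$ put $g_\xi(x)=g(x+\xi,v(x))$.

\emph{Step 1: a bound for all sparse networks.} For $J\subseteq[p]$ let
\[
\mathcal C_J=\{x\mapsto g(x^J+z,v(x)):\ g\in\G(L,H),\ z\in\R^p\}.
\]
These functions are bounded by $2M$. The shift $z$ can be absorbed into the first-layer biases, so each of them is a member of $\F_{|J|+1}(L,H)$ evaluated at $(x_J,v(x))$. Lemma \ref{lem:cover} with $\delta=M/n$ allows us to take
\[
\log\mathcal N_J=C(H|J|+H^2L)(HL+\log n).
\]
Set $\gamma_J=\log\mathcal N_J+|J|\log p+1$. Then $\sum_J\mathcal N_J\exp(-\gamma_J)=\exp(-1)(1+1/p)^p\le1$. Lemma \ref{lem:basic}(b) gives
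\begin{equation}\label{eq:unif}
\|f-f^0\|_R^2\le4\Loss(f)+C\bar M^2\gamma_J/n_s+\Gamma\qquad\text{for all }J\text{ and all }f\in\mathcal C_J,
\end{equation}
where $E\Gamma\le8\bar e^{\,2}+56\bar M^2/n$.

\emph{Step 2: transfer to the fitted network.} Fix the sample and apply Lemma \ref{lem:sparse} to $\ghat$. For each value of $(B,\xi)$, the function $\widetilde g_\xi(x)=\ghat(x^{J(B)}+\xi,v(x))$ belongs to $\mathcal C_{J(B)}$. Inequality \eqref{eq:unif} is simultaneous and $\Gamma$ does not involve the noise. We may therefore apply it to $\widetilde g_\xi$ and average over the noise. Since $\gamma_J$ is affine in $|J|$, Lemma \ref{lem:sparse}(a) gives $E_\xi\gamma_{J(B)}\le CV$. Hence
\[
E_\xi\|\widetilde g_\xi-f^0\|_R^2\le4E_\xi\Loss(\widetilde g_\xi)+C\bar M^2V/n_s+\Gamma .
\]
For $|y|\le2M$, the oscillation of $\{y-f^0(x)\}^2$ is at most $9M^2$, and that of $R(\Yhat-y)^2$ is at most $8MR|\Yhat|+4M^2$. Apply Lemma \ref{lem:sparse}(b) at each $x$ on the left, and at each $X_i$ on the right. This gives
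\begin{equation}\label{eq:transfer}
E_\xi\|\ghat_\xi-f^0\|_R^2\le4E_\xi\Loss(\ghat_\xi)+C\bar M^2V/n_s+\Gamma',
\end{equation}
where $\Gamma'=\Gamma+n^{-1}\{25M^2+32MP_{n_s}(R|\Yhat|)\}$. As $E(R|\Yhat|)\le\bar M+\bar e$, we have $E\Gamma'\le C(\bar e^{\,2}+\bar M^2/n)$. By Jensen's inequality, the left side of \eqref{eq:transfer} is at least $\|\fhat_s-f^0\|_R^2$.

\emph{Step 3: comparison.} Take any $(Q,\phi)$ in the definition of $\epsilon_{L,H}$, and let $g^*$ be given by Lemma \ref{lem:gate}. The objective \eqref{eq:obj} differs from $E_\xi\Loss(g_\xi)$ by a term free of $g$. So $E_\xi\Loss(\ghat_\xi)\le E_\xi\Loss(g^*_\xi)+1/n$, and Lemma \ref{lem:basic}(a) gives
\begin{equation}\label{eq:comp}
E\,E_\xi\Loss(\ghat_\xi)\le2E_\xi\|g^*_\xi-f^0\|_R^2+\bar e^{\,2}+1/n .
\end{equation}
Fix $x\in[-1,1]^p$. If $B\cap Q=\emptyset$, then $g_\xi^*(x)=\bar\phi(x_Q)$. The event $B\cap Q\ne\emptyset$ has probability at most $|Q|/H\le1/25$. Given such a $B$, pick $j\in B\cap Q$. Then $g^*_\xi(x)=v(x)$ unless $|x_j+\xi_j|<2$, and this exception has conditional probability at most $4/(\sqrt{2\pi}\,np)\le1/n$. Truncation does not increase the distance to $f^0$, so
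\begin{equation}\label{eq:contract}
E_\xi\|g_\xi^*-f^0\|_R^2\le\|\phi(X_Q)-f^0\|_R^2+\tfrac1{25}\|\fhat_{s-1}-f^0\|_R^2+9M^2/n .
\end{equation}

\emph{Step 4: the recursion.} Let $\mathcal E_s=E\|\fhat_s-f^0\|_R^2$, now averaging over all batches. Combine \eqref{eq:transfer}--\eqref{eq:contract} and take the infimum over $(Q,\phi)$:
\[
\mathcal E_s\le\tfrac8{25}\mathcal E_{s-1}+C\bigl(\epsilon_{L,H}^2+\bar e^{\,2}+\bar M^2V/n_s\bigr).
\]
We have $\mathcal E_0\le M^2$ and $2^K\ge n/2$, so $1/n_s\le4\cdot2^{K-s}/n$. Iterating,
\[
\mathcal E_K\le\frac{2M^2}n+C(\epsilon_{L,H}^2+\bar e^{\,2})\sum_{j\ge0}\Bigl(\frac8{25}\Bigr)^j+\frac{C\bar M^2V}n\sum_{j\ge0}\Bigl(\frac{16}{25}\Bigr)^j .
\]
Both series converge, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
(a) For the stated $(L,H)$, Assumption \ref{as:2} and (F1) give
\[
\epsilon_{L,H}^2\le2r_n^2+C(L-3)^{-4\beta/q}\le2r_n^2+Cn^{-2\beta/(2\beta+q)} .
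\]
Since $\log n\le CL$, we also have $V\le C(L^2+\log p)\le C(n^{q/(2\beta+q)}+\log p)$. Theorem \ref{thm:oracle} now gives the bound for $\fhat_{L,H}$.

For $\fhat_{\rm ad}$, condition on the first half of the sample, and let $I$ index the second half. Apply Lemma \ref{lem:basic}(b) to the at most $n^2$ candidates, viewed as singleton classes, with $\delta=0$ and $\gamma_\iota=2\log n$. Since $\fhat_{\rm ad}$ has the smallest $\Loss_I$, Lemma \ref{lem:basic}(a) gives, for every candidate $f$,
\[
E\|\fhat_{\rm ad}-f^0\|_R^2\le8\|f-f^0\|_R^2+12\bar e^{\,2}+C\bar M^2(\log n)/n .
\]
For $n\ge25q+33$, the pair $(L,H)$ prescribed for the sample size $\lfloor n/2\rfloor$ is among the candidates. Average over the first half, and use $(\log n)/n\le Cn^{-2\beta/(2\beta+q)}$. For smaller $n$, the trivial bound $9M^2$ suffices.

(b) It is enough to obtain each of the four terms separately. Take the $m=k^q$ points of Lemma \ref{lem:grid}, padded with zeros to lie in $[-1,1]^p$. For $0\le a\le1/2$, let $P_{\omega,a}$ be the law under which $X$ is uniform on these points and $\Yhat=Y^\#\in\{\pm1\}$ has conditional mean $a\omega_j$ at $z_j$. For neighbouring $\omega$, the $n$-sample divergence is
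\[
\frac nm\,a\log\frac{1+a}{1-a}\le\frac{4na^2}m .
\]
Each wrong sign $\operatorname{sign}\fhat(z_j)\neq\omega_j$ costs at least $a^2/m$ in squared error. By (F4), the worst-case risk is at least $ca^2$ whenever $na^2\le m$. The choice $k=\lceil n^{1/(2\beta+q)}\rceil$, $a=c_0k^{-\beta}$ gives the first term. The choice $k=n$, $a=r/2$ gives $r^2$, since Assumption \ref{as:2} then holds with $f_Q^0=0$.

Next let $X$ be uniform on $\{\pm1\}^p$ and put $a^2=\{1\wedge(\log p)/n\}/16$. Let $\Yhat=Y^\#\in\{\pm1\}$ have conditional mean $f_0=0$ or $f_j(x)=ax_j$, $j\in[p]$. These laws are in $\mathcal P(0,0)$, and the functions are $a$-separated. The $n$-sample divergence of the $j$th law from the zeroth is at most $na^2\le(\log p)/16$. So (F4) gives the second term.

Finally, the two laws with $\Yhat\equiv0$, $Y^\#\equiv\pm e$ and a common design produce identically distributed data. This gives $e^2$.
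\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plain}]
(a) Here $1\le\ell\le L\le3\ell$, $p\le W_p\le C(p+\ell)$ and $\log(n/p)\le C\ell$. With $\delta=Mp/n$, Lemma \ref{lem:cover} gives a net on any $n$ points whose log-cardinality is at most
\[
CW_p\{HL+2\log(n/p)\}\le C(p+\ell)\ell .
\]
By (F1), with one more layer for truncation to $[-M,M]$, the class contains some $f^*$ with $\|f^*-f^0\|_R^2\le2r_n^2+C\ell^{-4\beta/q}$. Apply Lemma \ref{lem:basic} to this single class, and use $\Loss_{[n]}(\fhat_{\rm MLP})\le\Loss_{[n]}(f^*)+1/n$. We obtain
\[
E\|\fhat_{\rm MLP}-f^0\|_R^2\le C\bigl\{\ell^{-4\beta/q}+r_n^2+\bar e^{\,2}+\bar M^2(p\ell+\ell^2)/n\bigr\}.
\]
Substituting the value of $\ell$ proves (a).

(b) Denote the worst-case risk by $\mathcal R$. Theorem \ref{thm:rate}(b) gives $\mathcal R\ge cn^{-2\beta/(2\beta+q)}$, so only the second term is at issue.

If $H=1$, every network is monotone along every line. Use $P_{\omega,a}$ with $k=3$ and $a=c_03^{-\beta}$, placing the signs $+,-,+$ on three collinear grid points. Every network errs by at least $a$ at one of these points, so $\mathcal R\ge c$.

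From now on let $H\ge2$, and put $G=Ht_0$, with $t_0$ as in Lemma \ref{lem:shatter}. We show that a large $G$ forces overfitting and a small $G$ forces underfitting.

\emph{Overfitting.} Take $m=n\wedge\{H_0(p-1)t_0\}$ of the points in Lemma \ref{lem:shatter}, and call them $z_1,\dots,z_m$. Since $H_0\ge H/5$, we have $m\ge n\wedge(pG/10)$. Let $X$ be uniform on these points, and let $\Yhat=Y^\#$ be an independent uniform sign, so that $f^0=0$. With $U_j=\sum_i\Yhat_i1\{X_i=z_j\}$,
\[
n\Loss_{[n]}(f)=\sum_{i=1}^nf(X_i)^2-2\sum_{j=1}^mU_jf(z_j).
\]
We have $EU_j^2=n/m\ge1$ and $EU_j^4\le4(n/m)^2$. H\"older's inequality then gives $E|U_j|\ge\frac12\sqrt{n/m}$.

Take the network of Lemma \ref{lem:shatter} for the signs of the $U_j$, and multiply it by $b=\frac16\sqrt{m/n}$. This is an admissible competitor, so
\[
E\{n\Loss_{[n]}(\fhat_{\rm MLP})\}\le1+nb^2-\tfrac23b\sum_jE|U_j|\le1-\frac m{36}.
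\]
If $m\ge72$, it follows by the Cauchy--Schwarz inequality that
\[
\frac m{144}\le E\sum_jU_j\fhat_{\rm MLP}(z_j)\le\bigl(nm\,E\|\fhat_{\rm MLP}\|_R^2\bigr)^{1/2},
\]
and hence $\mathcal R\ge cm/n$. If $m<72$, the same bound follows from $\mathcal R\ge cn^{-2\beta/(2\beta+q)}$. In both cases
\begin{equation}\label{eq:over}
\mathcal R\ge c\,(1\wedge pG/n).
\end{equation}

\emph{Underfitting.} We use a counting argument of the kind in \citet{Sie}. On inputs whose last $p-q$ coordinates vanish, our networks reduce to $\F_q(L,H)$. If $L=1$, then $G=H$, and (F3) bounds the VC dimension of this class by $CG^2$. If $L\ge2$, then $G\ge cHL\log H$, and (F3) gives the bound
\[
CH^2L^2\min\{H,\log(HL)\}\le CG^2\,\frac{\min\{H,\log(HL)\}}{\log^2H}.
\]
In both cases the VC dimension is at most $V_0=\lceil C\kappa_0G^2\rceil$, where
\[
\kappa_0=\min\{H,\ 1+(\log L)/\log^2(2H),\ 1+\log G\}.
\]

Take the grid of Lemma \ref{lem:grid} with $k=\lceil(50V_0)^{1/q}\rceil$, which has $m=k^q\ge50V_0$ points. By Sauer's lemma, the networks produce at most $(\mathrm em/V_0)^{V_0}<\exp(m/8)$ sign vectors on it, where zero counts as negative. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most $2^m\exp(-m/8)$ vectors. So there is an $\omega$ from which the sign vector of every network differs in more than $m/4$ places. Under $P_{\omega,a}$ with $a=c_0k^{-\beta}$, every network has squared error at least $a^2/4$. Thus
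\begin{equation}\label{eq:under}
\mathcal R\ge c\,(\kappa_0G^2)^{-2\beta/q}.
\end{equation}

\emph{Conclusion.} If $G\ge n/\bar p$, then \eqref{eq:over} gives $\mathcal R\ge c$, which suffices because $\kappa\ge1$. Otherwise $\bar p=p$, $pG<n$ and $\kappa_0\le\kappa$. Take the geometric mean of \eqref{eq:over} and \eqref{eq:under} with weights $4\beta/(4\beta+q)$ and $q/(4\beta+q)$. The powers of $G$ cancel, leaving $\mathcal R\ge c\{p/(n\sqrt\kappa)\}^{4\beta/(4\beta+q)}$.
\end{proof}

\section{Proof of the results in Section \ref{sec:CATE}}

\begin{proof}[Proof of Theorem \ref{thm:CATE}]
Both $Y^\#$ and $\Yhat$ are bounded by $2M_0+2M_0^2\le M$. Condition on the first half of the sample. Take
\[
\Delta_2=E(\Yhat-Y^\#\mid S)=(\widehat\pi-\pi^0)\Bigl(\frac{\widehat\mu_1-\mu_1^0}{\widehat\pi}+\frac{\widehat\mu_0-\mu_0^0}{1-\widehat\pi}\Bigr),\qquad\Delta_1=\Yhat-Y^\#-\Delta_2 .
\]
Assumption \ref{as:1} holds with $\bar M\le5M$ and $\bar e^{\,2}=O_p(\delta_N^4)$. Apply Theorem \ref{thm:rate}(a), and then Markov's inequality conditionally on the first half.
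\end{proof}

\section{Proof of the results in Section \ref{sec:DTE}}

\begin{proof}[Proof of Theorem \ref{thm:DTE}]
Fix a fold, and write $E_Z$ for the expectation over a new observation. Theorem \ref{thm:rate}(a) with $\Delta_1=\Delta_2=0$ applies to the three first-stage fits, and truncation does not increase their errors. Using overlap to remove the factor $T_2$ for $\widehat\nu$, we get
\[
E_Z(\widehat\pi-\pi^0)^2=O_p(w_\pi),\quad E_Z\{T_1(\widehat\rho-\rho^0)^2\}=O_p(w_\rho),\quad E_Z\{T_1(\widehat\nu-\nu^0)^2\}=O_p(w_\nu).
\]
Put $b=(1-\rho^0/\widehat\rho)(\widehat\nu-\nu^0)$. By \eqref{eq:score},
\begin{equation}\label{eq:b}
E_Z(Y_{\widehat\rho,\widehat\nu}\mid\bar S_2,T_1=1)=\nu^0+b .
\end{equation}
In the second stage take $Y^\#=Y_{\rho^0,\nu^0}$, $\Delta_2=E_Z(b\mid S_1,T_1=1)$ and $\Delta_1=\Yhat-Y^\#-\Delta_2$. Then $f^0=\mu^0$, and Assumption \ref{as:1} holds with $\bar M\le5M$. Both factors of $b$ are bounded, so $\bar e^{\,2}\le E_Z(T_1b^2)=O_p(w_\nu\wedge w_\rho)$. Theorem \ref{thm:rate}(a) and overlap give
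\[
E_Z(\widehat\mu-\mu^0)^2=O_p\{w_\mu+(w_\nu\wedge w_\rho)\}.
\]
By \eqref{eq:b} and the Cauchy--Schwarz inequality,
\[
E_Z\psi(Z;\widehat\eta)-\theta=E_Z\{(1-\pi^0/\widehat\pi)(\widehat\mu-\mu^0)\}+E_Z(T_1b/\widehat\pi)=O_p(\Omega_N^{1/2}).
\]
Given the training fold, the held-out scores are independent and uniformly bounded. Their average is therefore within $O_p(N^{-1/2})$ of $E_Z\psi(Z;\widehat\eta)$. Averaging over the two folds proves the first claim.

For the second claim, note that $\psi$ is Lipschitz in the values of the four functions on their bounded ranges, and that it involves $\rho$ and $\nu$ only when $T_1=1$. Hence
\[
E_Z\{\psi(Z;\widehat\eta)-\psi(Z;\eta^0)\}^2=O_p(w_\pi+w_\rho+w_\nu+w_\mu)=o_p(1).
\]
Chebyshev's inequality, applied conditionally in each fold, and $N\Omega_N\to0$ now yield
\[
\widehat\theta-\theta=\frac1N\sum_{i=1}^N\{\psi(Z_i;\eta^0)-\theta\}+o_p(N^{-1/2}).
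\]
The summands are centred and uniformly bounded, and their variance is bounded away from zero. So Lyapunov's central limit theorem applies. By Markov's inequality, the empirical mean of $\{\psi(Z_i;\widehat\eta)-\psi(Z_i;\eta^0)\}^2$ is also $o_p(1)$. With the law of large numbers for bounded arrays, this gives $\widehat\sigma^2-\sigma^2=o_p(1)$. Slutsky's lemma completes the proof.
\end{proof}

\end{document}
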